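\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ared}{\mathrm{ared}}
\newcommand{\vech}{\operatorname{vech}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\ctrim}{c_{\mathrm{trim}}}
\newcommand{\gdec}{\gamma_{\mathrm{dec}}}
\newcommand{\ginc}{\gamma_{\mathrm{inc}}}
\newcommand{\Ttry}{T_{\mathrm{try}}}
\newcommand{\Ceval}{C_{\mathrm{eval}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

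\begin{document}

\title{BUP-TR Revisited: A Short Proof of Global Convergence\\
and Evaluation Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The derivative-free trust-region method BUP-TR of Hu, Xie, Yuan, and Zhang
uses as its model the interpolating quadratic nearest to a prior. Its authors
proved global first-order convergence and an $O(\varepsilon^{-2})$ bound on
the number of function evaluations, geometry repair included. We give a
short, self-contained proof of both statements for the same algorithm and
hypotheses. The model error is bounded by comparison with one feasible
quadratic, the fallback set is certified by one application of the
Cauchy--Schwarz inequality, and an $\varepsilon$-stationary point is found at
the first moment the radius drops below a fixed multiple of $\varepsilon$.
No optimality conditions, projectors, eigenvector computations, or separate
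counts of iteration types are needed. A few more lines show that the whole
gradient sequence tends to zero and that, for exact function values, the
results extend to soft-MAP models.
\end{abstract}

\section{Introduction}\label{sec:intro}

In derivative-free optimization (DFO), the problem
\[
    \min_{x\in\R^n} f(x)
\]
is to be solved from values of $f$ alone, and a method is judged by how many
values it requests. Trust-region solvers in the tradition of NEWUOA
\cite{powell} economize by fitting a quadratic to about $2n+1$ points. For
$n\ge2$ this leaves some coefficients free, so a rule is needed to fix them.

\subsection{The convergence theorem for BUP-TR}

The Bayesian Underdetermined Projection Trust-Region method (BUP-TR) of Hu,
Xie, Yuan, and Zhang \cite{bup} chooses the interpolant closest to a prior
quadratic in a weighted norm. This is the hard maximum a posteriori
(hard-MAP) model. The sample points must pass a spectral test, and a
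coordinate stencil serves as a fallback when repair fails. The main result of
\cite{bup}, stated there as Theorems~4.20 and~4.21, is that the gradient norms
at the iterates have limit inferior zero, and that an iterate with gradient
norm at most $\varepsilon$ appears within $\Ceval\,\varepsilon^{-2}$
evaluations.

The proof in \cite{bup} has three parts: model accuracy, geometry of the
fallback set, and trust-region counting. We simplify each of them, as
summarized in Table~\ref{tab:compare}.

\begin{table}[t]
\caption{The two proofs, part by part.}\label{tab:compare}
\centering\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Part & Proof in \cite{bup} & Present proof\\
\midrule
Model accuracy
& KKT formula, two projector lemmas, feature and design-matrix norm bounds,
  fully-linear estimates
& One feasible point and the triangle inequality\\[2pt]
Fallback set
& Full spectrum of a Gram matrix, in four lemmas
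& One Cauchy--Schwarz estimate, with the same constant\\[2pt]
Trust-region counting
& Four acceptance and criticality lemmas, induction on the radius, a proof
  by contradiction, three separate counts
& One lemma and one summed recursion, giving both conclusions\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Model accuracy by comparison}

The spectral test says that any vector of data can be interpolated by a
quadratic of comparable size. The linear Taylor polynomial of $f$ misses the
data by $O(\Delta^2)$, where $\Delta$ is the radius, so a correction of that
size turns it into an interpolant. The hard-MAP model is at least as close to
the prior as this interpolant is. Nothing else about the model is used.

\subsection{Complexity from the first small radius}

We index the run by model constructions, which we call passes. A criticality
reduction and a rejected step then become the same event, and every pass has
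the same evaluation budget. The squared radii have a bounded sum, so the
radius falls below $\delta$ within $O(\delta^{-2})$ passes. The pass that
first takes it there is unsuccessful, which forces the gradient to be
$O(\delta)$.

\subsection{Related work}

The analysis in \cite{bup} is the only earlier proof of this theorem known to
us. It follows the fully-linear theory of Conn, Scheinberg, and Vicente
\cite{csv}, for which worst-case bounds were obtained by Garmanjani,
J\'udice, and Vicente \cite{gjv}. From \cite{bup} we keep the scaling, the
Taylor residual, and its least-norm correction, which appears there as one
term of an exact error formula. Estimating a minimizer through a feasible
competitor is a classical variational device. In DFO it is used by Chen,
Hare, and Roberts \cite[Theorem~22]{chr}, whose competitor is the minimum
Frobenius norm model, itself estimated through a KKT system.

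Shorter trust-region analyses exist for generic models. Bandeira, Scheinberg,
and Vicente \cite{bsv} place the criticality test inside the acceptance test,
and Chaudhry and Scheinberg \cite{cs} give a concise deterministic analysis of
such a method. Our Lemma~\ref{lem:pass} is a version of their Lemmas~2.4
and~2.5. They continue with three more lemmas, which bound the radius from
below and count successes and failures, for reciprocal update factors. Another
route uses a potential that combines the objective with the squared radius
\cite{curtis,rb}. These analyses take model accuracy and a Hessian bound as
inputs, so inserting them into \cite{bup} would leave the first two rows of
Table~\ref{tab:compare} unchanged.

Bounds on the sum of squared step sizes or radii appear in the work of
Gratton, Royer, Vicente, and Zhang \cite{grvz15,grvz18}. Our recursion
\eqref{eq:recursion} is a compact route to such a bound and is closely related
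to the potential estimate. Reading off stationarity at unsuccessful iterations
is standard for direct search \cite{klt,kr}. We claim none of these devices as
new. Our contribution is the simpler treatment of the MAP model and the
fallback set, and the short complete proof that results.

\subsection{Contributions and organization}

The paper provides the following.
\begin{itemize}[leftmargin=2em]
\item \emph{A short proof at full strength.}
Theorem~\ref{thm:main} contains Theorems~4.20 and~4.21 of \cite{bup}, with an
explicit constant. No result from \cite{bup} or from the other references is
used in its proof.
\item \emph{Dimension dependence.}
The geometry term in the model error has order $\sqrt{n/\mu_M}$, where $\mu_M$
is the threshold of the spectral test. The corresponding term in \cite{bup}
has order $n/\mu_M$.
\item \emph{Two extensions.}
The limit inferior is a limit, and exact interpolation may be replaced by a
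penalized fit.
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:method} describe the models and the
method, and Section~\ref{sec:conv} states the results. The entire proof of the
main theorem, including its lemmas, is Appendix~\ref{app:main}. The extensions
are proved in Appendix~\ref{app:ext}.

\section{Preliminaries on Models and Steps}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(x,r)$ for a
closed ball, and $\|v\|_W=(v^\top Wv)^{1/2}$ for $W\succ0$. For symmetric $H$,
the vector $\vech(H)$ lists the entries $H_{ii}$ and then the entries $H_{ij}$
with $i<j$. Hence $\|H\|\le\|H\|_F\le\sqrt2\,\|\vech(H)\|$.

\subsection{Scaled coefficients}

Given a center $x$ and a radius $\Delta>0$, the quadratic
$m(s)=m(0)+g^\top s+\frac12s^\top Hs$ satisfies
$m(\Delta u)=\phi(u)^\top c$, where
\[
    c=\bigl[m(0);\ \Delta g;\ \Delta^2\vech(H)\bigr],
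    \qquad
    \phi(u)=\bigl[1;\ u;\ (\tfrac12u_i^2)_i;\ (u_iu_j)_{i<j}\bigr].
\]
All coefficients below are scaled in this way, so we omit the hats used in
\cite{bup}. Fix $\ctrim\ge1$. An \emph{interpolation set} $Y$ consists of $x$
and $2n$ further points of $B(x,\ctrim\Delta)$. Let $A$ have rows
$\phi((y-x)/\Delta)^\top$ and let $b$ have entries $f(y)$, for $y\in Y$. Then
$m$ interpolates $f$ on $Y$ exactly when $Ac=b$. The linear Taylor polynomial
of $f$ at $x$ has coefficients
\[
    c^\ell=\bigl[f(x);\ \Delta\nabla f(x);\ 0\bigr].
\]

\subsection{Trial steps}

For a step $s$, put $\pred=m(0)-m(s)$ and $\ared=f(x)-f(x+s)$. When $g\ne0$,
the Cauchy decrease condition is
\begin{equation}\label{eq:cauchy}
    \|s\|\le\Delta,
    \qquad
    \pred\ge\tfrac12\|g\|\min\bigl\{\Delta,\ \|g\|/\|H\|\bigr\},
\end{equation}
where $\|g\|/0=+\infty$. It implies $\pred>0$, so the ratio
$\rho=\ared/\pred$ is defined.

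\section{Model Completion and the BUP-TR Iteration}\label{sec:method}

The constructions in this section are those of \cite{bup}. Only the indexing
differs.

\subsection{Hard-MAP completion and its geometry test}

For a prior vector $c^\pi$ and a precision matrix $W\succ0$, the hard-MAP
model has coefficients
\begin{equation}\label{eq:map}
    c=\argmin\bigl\{\|c'-c^\pi\|_W:\ Ac'=b\bigr\}.
\end{equation}

\begin{definition}[MAP-poisedness]
Given $\mu_M>0$, the set $Y$ is \emph{$\mu_M$-MAP-poised} if
$M:=AW^{-1}A^\top\succeq\mu_MI$.
\end{definition}

For such a set, $A$ has full row rank and \eqref{eq:map} has a unique
solution. The \emph{fallback set} is
$Y^{\mathrm{fb}}=\{x\}\cup\{x\pm\Delta e_i:1\le i\le n\}$, where the $e_i$ are
the coordinate vectors.

\subsection{The algorithm indexed by passes}\label{subsec:algo}

A subscript $t$ marks the objects belonging to pass $t$.

\begin{algo}[BUP-TR]\label{alg}
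Choose $x_0\in\R^n$, $0<\Delta_0\le\Delta_{\max}$, $0<\eta_1\le\eta_2<1$,
$0<\gdec<1<\ginc$, $\kappa_\Delta>0$, $\mu_M>0$, and a repair budget $\Ttry$.
Evaluate $f$ on $Y_0^{\mathrm{fb}}$. For $t=0,1,2,\ldots$, perform the
following pass.
\begin{enumerate}[leftmargin=2em]
\item \emph{Prior.} Obtain $c_t^\pi$ and $W_t$.
\item \emph{Geometry.} Look for a $\mu_M$-MAP-poised interpolation set $Y_t$,
using stored values and at most $\Ttry$ new ones. If none is found, take
$Y_t=Y_t^{\mathrm{fb}}$ and evaluate $f$ at its new points.
\item \emph{Model.} Solve \eqref{eq:map}, obtaining $g_t$ and $H_t$.
\item \emph{Step.} If $\|g_t\|>\kappa_\Delta\Delta_t$, compute a trial step
$s_t$ and its ratio $\rho_t$. The pass is \emph{successful} if
$\|g_t\|>\kappa_\Delta\Delta_t$ and $\rho_t\ge\eta_1$.
\item \emph{Update.} Set
\[
(x_{t+1},\Delta_{t+1})=
\begin{cases}
(x_t+s_t,\ \min\{\ginc\Delta_t,\Delta_{\max}\})
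    &\text{if successful and }\rho_t\ge\eta_2,\\
(x_t+s_t,\ \Delta_t)&\text{if successful and }\rho_t<\eta_2,\\
(x_t,\ \gdec\Delta_t)&\text{if unsuccessful.}
\end{cases}
\]
\end{enumerate}
\end{algo}

The search in Step~2 is arbitrary, so it covers the point-replacement and
ranking rules of \cite{bup}. As in the theorems of \cite{bup}, the run is not
cut short by a stopping tolerance.

A pass with $\|g_t\|\le\kappa_\Delta\Delta_t$ is one round of the criticality
loop of \cite[Algorithm~1]{bup}. A main iteration of that algorithm consists
of zero or more such passes followed by one pass with a trial step. Thus
$(x_t)$ is the sequence of main iterates with each term repeated finitely many
times, and the gradient norms along the two sequences have the same limit
points. The only exception is a criticality loop that never ends. In that case
$(x_t)$ is eventually constant, and Theorem~\ref{thm:main} shows that the last
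iterate is stationary.

\subsection{Cost of a pass}

The value $f(x_t)$ is known when pass $t$ begins. Step~2 therefore uses at
most $\Ttry+2n$ evaluations, and Step~4 uses at most one. The initialization
and the first $\tau$ passes together cost at most
\begin{equation}\label{eq:cost}
    2n+1+(2n+1+\Ttry)\,\tau
\end{equation}
evaluations.

\section{Convergence and Complexity Results}\label{sec:conv}

\subsection{Standing assumptions}

\begin{assumption}[Objective]\label{as:f}
We have $f\ge f_{\inf}>-\infty$. On an open set containing all the balls
$B(x_t,\ctrim\Delta_t)$, the gradient $\nabla f$ exists and is Lipschitz with
constant $L>0$.
\end{assumption}

\begin{assumption}[Trial steps]\label{as:step}
Every trial step satisfies \eqref{eq:cauchy}.
\end{assumption}

\begin{assumption}[Precision]\label{as:W}
There are constants $0<w_{\min}\le w_{\max}$ with
$w_{\min}I\preceq W_t\preceq w_{\max}I$ for all $t$.
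\end{assumption}

\begin{assumption}[Geometry]\label{as:geo}
Every $Y_t$ is $\mu_M$-MAP-poised.
\end{assumption}

\begin{assumption}[Prior]\label{as:prior}
There is a constant $\bar\kappa_\pi\ge0$ with
$\|c_t^\pi-c_t^\ell\|_{W_t}\le\bar\kappa_\pi\Delta_t^2$ for all $t$.
\end{assumption}

Together with the parameter ranges and the criticality test built into
Algorithm~\ref{alg}, these are Assumptions~4.1--4.7 of \cite{bup}. As in the
proofs given there, they apply to every model construction, and the region of
smoothness includes the balls containing the sample points. Integrating the
gradient along a segment gives
\begin{equation}\label{eq:taylor}
    |f(x_t+s)-f(x_t)-\nabla f(x_t)^\top s|\le\tfrac L2\|s\|^2
    \qquad\text{for }\|s\|\le\ctrim\Delta_t .
\end{equation}

\subsection{Model accuracy and fallback geometry}

One inequality carries all the information that we need about the model.

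\begin{lemma}[Joint gradient and Hessian bound]\label{lem:model}
Under Assumptions~\ref{as:f} and~\ref{as:W}--\ref{as:prior}, every pass
satisfies
\begin{equation}\label{eq:model}
    \|g_t-\nabla f(x_t)\|+\Delta_t\|H_t\|\le\kappa\Delta_t,
    \qquad
    \kappa:=\sqrt{\frac3{w_{\min}}}
    \left(2\bar\kappa_\pi+L\ctrim^2\sqrt{\frac n{2\mu_M}}\right).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:model}. The next lemma, proved in
Appendix~\ref{app:fallback}, shows that the algorithm itself enforces the
geometry assumption.

\begin{lemma}[Geometry of the fallback set]\label{lem:fallback}
If $0\prec W\preceq w_{\max}I$, then $Y^{\mathrm{fb}}$ is $\mu_0$-MAP-poised
with $\mu_0=1/((4n+3)w_{\max})$. Hence, when $\mu_M\le\mu_0$,
Assumption~\ref{as:geo} follows from Assumption~\ref{as:W}.
\end{lemma}

\subsection{The main theorem}

Define
\[
    \sigma:=\frac{\eta_1\kappa_\Delta}2
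        \min\Bigl\{1,\frac{\kappa_\Delta}\kappa\Bigr\},
    \qquad
    K:=\kappa+\max\Bigl\{\kappa_\Delta,\frac{L+2\kappa}{1-\eta_1}\Bigr\},
    \qquad
    S:=\frac{\Delta_0^2+\ginc^2(f(x_0)-f_{\inf})/\sigma}{1-\gdec^2}.
\]

\begin{lemma}[The two outcomes of a pass]\label{lem:pass}
Suppose that Assumptions~\ref{as:f} and~\ref{as:step} and the inequality in
\eqref{eq:model} hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item If pass $t$ is successful, then $f(x_t)-f(x_{t+1})\ge\sigma\Delta_t^2$.
\item If pass $t$ is unsuccessful, then $\|\nabla f(x_t)\|\le K\Delta_t$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Global convergence and evaluation complexity]\label{thm:main}
Under Assumptions~\ref{as:f}--\ref{as:prior}, Algorithm~\ref{alg} satisfies
\[
    \liminf_{t\to\infty}\|\nabla f(x_t)\|=0 .
\]
For every $\varepsilon\in(0,1]$, it generates an iterate with
$\|\nabla f(x_t)\|\le\varepsilon$ within $\Ceval\,\varepsilon^{-2}$
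evaluations of $f$, where
\[
    \Ceval=2n+1+(2n+1+\Ttry)\,S\,
    \max\bigl\{\Delta_0^{-2},\ K^2\gdec^{-2}\bigr\}.
\]
The count includes all initial, trial, repair, and fallback evaluations.
\end{theorem}

The lemma and the theorem are proved in Appendices~\ref{app:pass}
and~\ref{app:theorem}.

\begin{remark}[Growth with the dimension]
Let $\mu_M\le\mu_0$ and $\Ttry=O(n)$, and keep the remaining data fixed. Then
$\kappa$, $K$, and $S$ are all $O(\sqrt{n/\mu_M})$, so
$\Ceval=O(n^{5/2}\mu_M^{-3/2})$. Since $n\mu_M\le1/(4w_{\max})$, this implies
the order $O(n^2\mu_M^{-2})$ stated in \cite[Remark~4.22]{bup}.
\end{remark}

\begin{remark}[Exit from the criticality loop]
Assumption~4.7 of \cite{bup} requires a new model after each criticality
reduction, and Algorithm~\ref{alg} follows it. The pseudocode in \cite{bup}
can also be read as allowing a trial step from the old model after one
reduction. Such a step is an extra pass without repair, and it satisfies the
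inequality in \eqref{eq:model} with $\kappa/\gdec$ in place of $\kappa$. With
this replacement, the same proof covers that reading.
\end{remark}

\subsection{Two extensions}

Neither of the following results is needed for Theorem~\ref{thm:main}. Both
are proved in Appendix~\ref{app:ext}.

\begin{corollary}[Convergence of the whole gradient sequence]\label{cor:lim}
Under Assumptions~\ref{as:f}--\ref{as:prior}, $\nabla f(x_t)\to0$.
\end{corollary}

\begin{corollary}[Soft-MAP models with exact values]\label{cor:soft}
Let $R_t\succ0$ be arbitrary, and replace \eqref{eq:map} by
\begin{equation}\label{eq:soft}
    c_t=\argmin_{c'}\ \|A_tc'-b_t\|_{R_t^{-1}}^2+\|c'-c_t^\pi\|_{W_t}^2,
\end{equation}
with or without the constraint of interpolation at the center. Then
Lemma~\ref{lem:model}, Theorem~\ref{thm:main}, and Corollary~\ref{cor:lim}
hold with the same constants.
\end{corollary}

\section{Conclusion}

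The guarantees for BUP-TR rest on two facts. The model is no farther from the
prior than a corrected Taylor polynomial, and the radius shrinks only where the
gradient is at most a fixed multiple of it. Summability of the squared radii
then gives convergence and complexity together. As in \cite{bup}, accuracy of
the prior remains a hypothesis, and noisy function values are not covered.

\appendix
\section*{Technical Appendices}

In Appendices~\ref{app:model}--\ref{app:pass} a single pass is fixed and its
index is omitted.

\section{Proof of the Main Theorem}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:model}}\label{app:model}

\emph{Step 1: a feasible point.}
Let $r=b-Ac^\ell$. Its entry at the center is zero, and by \eqref{eq:taylor}
its other $2n$ entries are at most $\frac L2\ctrim^2\Delta^2$ in absolute
value. The vector $v=W^{-1}A^\top M^{-1}r$ satisfies $Av=r$ and
\[
    \|v\|_W=(r^\top M^{-1}r)^{1/2}\le\frac{\|r\|}{\sqrt{\mu_M}}
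    \le L\ctrim^2\sqrt{\frac n{2\mu_M}}\,\Delta^2 .
\]

\emph{Step 2: comparison.}
Since $A(c^\ell+v)=b$, the minimality of $c$ gives
\begin{equation}\label{eq:compare}
    \|c-c^\pi\|_W\le\|c^\ell+v-c^\pi\|_W .
\end{equation}
By the triangle inequality and Assumption~\ref{as:prior},
\[
    \|c-c^\ell\|_W\le2\|c^\pi-c^\ell\|_W+\|v\|_W
    \le\sqrt{w_{\min}/3}\;\kappa\Delta^2 .
\]
The last two blocks of $c-c^\ell$ are $\Delta(g-\nabla f(x))$ and
$\Delta^2\vech(H)$. Using $\|H\|\le\sqrt2\,\|\vech(H)\|$ and the
Cauchy--Schwarz inequality, we obtain
\[
    \Delta\|g-\nabla f(x)\|+\Delta^2\|H\|
    \le\sqrt3\,\|c-c^\ell\|
    \le\sqrt{3/w_{\min}}\,\|c-c^\ell\|_W\le\kappa\Delta^2 .
    \tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:fallback}}\label{app:fallback}

Let $z\in\R^{2n+1}$ have entries $z_0$ and $z_{\pm i}$, corresponding to the
rows $\phi(0)^\top$ and $\phi(\pm e_i)^\top$ of $A$. Then
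$A^\top z=[a;d;h;0]$, where
\[
    d_i=z_{+i}-z_{-i},\qquad h_i=\tfrac12(z_{+i}+z_{-i}),\qquad
    a=z_0+2\textstyle\sum_ih_i .
\]
By the Cauchy--Schwarz inequality,
$z_0^2=(a-2\sum_ih_i)^2\le(4n+1)(a^2+\|h\|^2)$. Therefore
\[
    \|z\|^2=z_0^2+2\|h\|^2+\tfrac12\|d\|^2
    \le(4n+3)\|A^\top z\|^2\le(4n+3)\,w_{\max}\,z^\top Mz .
    \tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:pass}}\label{app:pass}

(a) A successful pass has $\|g\|>\kappa_\Delta\Delta$, and \eqref{eq:model}
gives $\|H\|\le\kappa$. Hence \eqref{eq:cauchy} yields
$\ared\ge\eta_1\pred\ge\sigma\Delta^2$.

(b) Suppose that $\|\nabla f(x)\|>K\Delta$. By \eqref{eq:model},
$\|g\|>(K-\kappa)\Delta$. As $K-\kappa\ge\max\{\kappa_\Delta,\kappa\}$, a trial
step is computed and $\|g\|\ge\kappa\Delta\ge\Delta\|H\|$. Thus
\eqref{eq:cauchy} gives $\pred\ge\frac12\|g\|\Delta$. By \eqref{eq:taylor},
\eqref{eq:model}, and the definition of $K$,
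\begin{align*}
    \pred-\ared
    &=\bigl[f(x+s)-f(x)-\nabla f(x)^\top s\bigr]
      +(\nabla f(x)-g)^\top s-\tfrac12s^\top Hs\\
    &\le\bigl(\tfrac L2+\kappa\bigr)\Delta^2
     \le\tfrac12(1-\eta_1)\|g\|\Delta\le(1-\eta_1)\pred .
\end{align*}
So $\rho\ge\eta_1$ and the pass is successful. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\emph{Step 1: the sum of the squared radii.}
Every pass satisfies
\begin{equation}\label{eq:recursion}
    \Delta_{t+1}^2\le\gdec^2\Delta_t^2
    +\frac{\ginc^2}\sigma\bigl(f(x_t)-f(x_{t+1})\bigr).
\end{equation}
For an unsuccessful pass this is an equality. For a successful pass the last
term alone is at least $\ginc^2\Delta_t^2\ge\Delta_{t+1}^2$, by
Lemma~\ref{lem:pass}(a). Summing over $t<N$ and rearranging gives
\[
    (1-\gdec^2)\sum_{t=0}^N\Delta_t^2
    \le\Delta_0^2+\frac{\ginc^2}\sigma\bigl(f(x_0)-f_{\inf}\bigr).
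\]
Hence $\sum_{t\ge0}\Delta_t^2\le S$.

\emph{Step 2: the first small radius.}
Let $\delta=\varepsilon\min\{\Delta_0,\gdec/K\}$, and let $\tau$ be the first
index with $\Delta_\tau<\delta$. By Step~1, $\tau$ exists and
$\tau\delta^2\le S$. Also $\tau\ge1$, because $\delta\le\Delta_0$. Pass
$\tau-1$ reduced the radius, so it was unsuccessful, and
Lemma~\ref{lem:pass}(b) gives
\[
    \|\nabla f(x_{\tau-1})\|\le K\Delta_{\tau-1}
    =K\Delta_\tau/\gdec<\varepsilon .
\]
Substituting $\tau\le S/\delta^2$ in \eqref{eq:cost} bounds the number of
evaluations by $\Ceval\,\varepsilon^{-2}$. Finally, all radii are positive, so
$\tau\to\infty$ as $\varepsilon\to0$. This proves
$\liminf_t\|\nabla f(x_t)\|=0$. \hfill$\square$

\section{Proofs of the Extensions}\label{app:ext}

\subsection{Proof of Corollary~\ref{cor:lim}}

The conclusion is the usual one for fully-linear methods
\cite[Chapter~10]{csv}. We reach it by showing that the squared gradient norm
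converges, an approach familiar from stochastic gradient analysis \cite{bcn}.

Write $G_t=\|\nabla f(x_t)\|$. If $G_t>K\Delta_t$, then
Appendix~\ref{app:pass} shows that the pass is successful, that
$\pred_t\ge\frac12\|g_t\|\Delta_t$, and that $\|g_t\|\ge\kappa\Delta_t$. The
last inequality and \eqref{eq:model} give $G_t\le2\|g_t\|$. Since $f(x_t)$ is
nonincreasing, every pass therefore satisfies
\[
    G_t\Delta_t\le K\Delta_t^2+\frac4{\eta_1}\bigl(f(x_t)-f(x_{t+1})\bigr),
\]
and so $\sum_tG_t\Delta_t<\infty$. From $|G_{t+1}-G_t|\le L\Delta_t$ we get
\[
    |G_{t+1}^2-G_t^2|\le2LG_t\Delta_t+L^2\Delta_t^2 .
\]
The right side is summable, so $G_t^2$ converges. By Theorem~\ref{thm:main}
its limit is zero. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:soft}}

The vector $c^\ell+v$ of Appendix~\ref{app:model} interpolates all the data.
It is therefore admissible in \eqref{eq:soft} and makes the first term vanish.
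Comparing objective values gives \eqref{eq:compare}, which is the only
property of $c$ used to prove Lemma~\ref{lem:model}. The later proofs involve
the model only through $g$ and $H$, because
$\pred=-g^\top s-\frac12s^\top Hs$. They apply without change.
\hfill$\square$

\end{document}
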